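# What Sparse Filtering Keeps: Exact Unmixing, Water-Filling and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse filtering learns features without a decoder, a determinant or an orthogonality constraint, and it has been conjectured to preserve information nonetheless. We examine this conjecture by determining the global minimizers of its population objective. The data are linear mixtures of $n$ independent log-concave Gaussian scale mixtures, of which at least a fixed number are nearly as sparse as the Laplace law. We prove that every filter of every minimizer extracts exactly one source, and that the filters are shared among the sources by an explicit water-filling rule. For many Laplace sources and $n$ filters, the minimizers are exactly the unmixing matrices. This success is fragile. For generalized Gaussian sources with exponents starting at 1, it ends when the exponents differ by $7/n$. When they are evenly spread over $[1,2]$, every minimizer keeps only $(1+o(1))\sqrt{14n}$ sources, however many filters are available. The main tool is a sharp, dimension-free inequality for the expected ratio of the $\ell_1$-norm to the $\ell_2$-norm.

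## 1 Introduction

An unsupervised algorithm that rewards a property of its features must prevent all of them from copying the best one. Independent component analysis does so by whitening or by a determinant (Comon, 1994; Bell and Sejnowski, 1995), and dictionary learning does so by reconstruction. Sparse filtering (Ngiam et al., 2011) relies on two normalizations alone.

### 1.1 Sparse Filtering and Related Work

Zennaro and Chen (2018) studied how the sparse filtering map treats points that are close in cosine distance, and they interpreted its output as a soft clustering. They argued that the algorithm optimizes the sum of an *infomax* term and an *informativeness* term. They later described this as an unproven conjecture and supported it with simulations (Zennaro and Chen, 2019). Lederer and Guadarrama (2015) observed that long training reduces both the accuracy and the spectral "roundness" of the features, and they asked for the limiting roundness.

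The recovery guarantees known to us concern other objectives. They treat one filter at a time (Sun et al., 2017), impose exact reconstruction (Wang et al., 2020), or use a volume term (Hu and Huang, 2023). Isomura and Toyoizumi (2016) couple features through one global scalar, as sparse filtering does, but with a different cost built from an assumed source density.

For a single filter and identically distributed Gaussian scale mixtures, mixing is known to increase the mean absolute output (Averkamp and Houdré, 2003; Eskenazis et al., 2018). The difficulty in sparse filtering is the random denominator shared by all the filters.

### 1.2 Problem Statement

Continuity in the cosine distance holds for trained and untrained weights alike, so it does not describe what is learned. We therefore ask: *which weights minimize the sparse filtering objective?* With the answer in hand, we turn to the conjecture: *how much of the data survives in the optimal representation?*

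### 1.3 Contributions

- We show that the conjectured two-term objective is an exact identity when it is read for the cluster label and in Rényi divergence (Proposition 1).
- We prove a sharp lower bound on the loss for log-concave sources, valid in every dimension and at every width (Theorem 1).
- We describe the global minimizers: they are exactly unmixed and obey a water-filling rule (Theorems 2–4).
- We deduce exact recovery of Laplace sources, a sharp threshold for its failure, and a square-root law for the number of surviving sources (Theorems 5 and 6). The last result refutes the infomax conjecture for the representation itself.

### 1.4 Organization

Section 2 fixes the model. Section 3 characterizes the minimizers, and Section 4 works out which sources they keep. Sections 5 and 6 discuss the results and their limits. Longer proofs are in the Appendix, and Table 1 lists the notation.

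| Symbol | Meaning |
|---|---|
| $n$, $L$ | Number of sources and number of filters |
| $s$, $y$, $Z$ | Sources, standardized linear features, representation |
| $W$, $S$ | Weights in source coordinates, and $W^TW/L$ |
| $m_j$, $\gamma_j$ | Sparsity index and duplication cost of source $j$ |
| $L_j$, $\lambda_j$ | Number and fraction of filters assigned to source $j$ |
| $\lvert v\rvert_r$, $\lVert Y\rVert_r$ | $\ell_r$-norm of a vector, $L^r$-norm of a random variable |
| $\lVert S\rVert$, $\lVert S\rVert_F$ | Operator norm and Frobenius norm |

*Table 1: Notation.*

## 2 Foundations

### 2.1 Sparse Sources

The data are $X=As$, where $A$ is an unknown invertible $n\times n$ matrix. The *sources* are $s_j=\sigma_jg_j$, where $g_j$ is standard Gaussian, $\sigma_j>0$, $E\sigma_j^2=1$, and all these variables are independent. Examples are the *generalized Gaussian* laws, with density proportional to $e^{-a|x|^p}$ and $0<p\le2$ (Eskenazis et al., 2018). They are log-concave for $p\ge1$, and $p=1$ is the Laplace law.

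The sources are *$B$-regular* if $E\sigma_j^8\le B$ and $E\sigma_j^{-1}\le B$. Their densities are then bounded by $B$. The letters $c$ and $C$ denote positive constants that depend only on $B$.

To each source we attach two numbers:

$$m_j=E|s_j|,\qquad \gamma_j=\tfrac34\,m_j\,(Es_j^4-1)-(E|s_j|^3-m_j).$$

A smaller $m_j$ means a sparser source. The largest possible value is the Gaussian one, $m_G=\sqrt{2/\pi}$. Log-convexity of moments gives $E\sigma_j^3\le E\sigma_j^4\,E\sigma_j$, so

$$\gamma_j=\frac{m_j}{4}\Big(9E\sigma_j^4+1-8\frac{E\sigma_j^3}{E\sigma_j}\Big)\ge\frac{m_j}{2}.$$

Thus $c\le\gamma_j\le C$. For the Laplace law, $m=1/\sqrt2$ and $\gamma=7/(4\sqrt2)$.

### 2.2 Sparse Filtering

The algorithm applies $L$ nonzero linear filters, takes absolute values, normalizes each feature across samples, and normalizes each sample across features. It then minimizes the $\ell_1$-norm of the result. We use the exact absolute value and replace sample averages by expectations.

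After absorbing $A$ and the first normalization into the weights, we have a matrix $W\in\mathbb R^{L\times n}$ with unit rows $w_i$. Put

$$y=Ws,\qquad Z_i=\frac{|y_i|}{|y|_2},\qquad U=\frac{|y|_1}{L},\qquad Q=T^2=\frac{|y|_2^2}{L}=s^TSs .$$

Here $\operatorname{tr}S=1$ and $U\le T$. The loss, divided by $\sqrt L$, is

$$F(W)=\frac{E|Z|_1}{\sqrt L}=E\,\frac UT .$$

It is continuous on a compact set, so minimizers exist. We call $W$ *pure* if each row is a signed coordinate vector. In that case $L_j$ counts the rows equal to $\pm e_j$, and $S=\operatorname{diag}(\lambda_j)$ with $\lambda_j=L_j/L$.

For fixed $n$ and $L$, empirical minimizers approach the set of minimizers of $F$ almost surely as the sample grows. Indeed, the empirical mean squares of the $y_i$ tend to one uniformly in $W$, and the uniform law of large numbers applies to the bounded ratio $U/T$ (Newey and McFadden, 1994, Lemma 2.4).

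### 2.3 Classical Tools

**(F1)** Marginals of log-concave densities are log-concave (Prékopa, 1973). If $Y$ has an even log-concave density $f$ and variance $v$, then

$$v\le2(E|Y|)^2,\qquad f(0)^2v\le\tfrac12,\qquad E|Y|^r\le r!\,(v/2)^{r/2}\quad(r=2,3,\dots)$$

(Karlin et al., 1961; Hensley, 1980). In particular, log-concave sources are 24-regular.

**(F2)** Suppose a law on $(0,\infty)^d$ has density $e^h$ with respect to a product measure, with $\partial_a\partial_bh\ge0$ for $a\ne b$. Then any two coordinatewise nonincreasing, square-integrable functions have nonnegative covariance (the FKG inequality; Karlin and Rinott, 1980).

**(F3)** For independent centered $Y_j$ with bounded fourth moments, $\|\sum a_jY_j\|_4\le C|a|_2$. For regular sources and a symmetric matrix $H$, $\|s^THs-\operatorname{tr}H\|_4\le C\|H\|_F$ (Whittle, 1960).

**(F4)** The polytope of nonnegative matrices with unit row sums and integer upper bounds on the column sums has integral vertices (Hoffman and Kruskal, 1956).

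We also use Hölder's inequality in the form $\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2$. Since

$$\operatorname{Var}Q=2\|S\|_F^2+\sum_j(Es_j^4-3)S_{jj}^2\ge2\|S\|_F^2,$$

and since $F-EU=E[(U/T)(1-T)]$, we obtain

$$c\|S\|_F\le E|Q-1|\le C\|S\|_F,\qquad |F-EU|\le C\|S\|_F .\tag{1}$$

## 3 Theoretical Analysis of Sparse Filtering

Section 3.1 identifies the information that the objective measures. Section 3.2 shows that a small loss forces the filters to spread over many directions. Sections 3.3 and 3.4 describe the minimizers that are spread in this sense, and Section 3.5 combines these results.

### 3.1 Information-Theoretic Form of the Objective

Since $\sum_iZ_i^2=1$, the representation defines a random cluster label $J$ with $P(J=i\mid X)=Z_i^2$. Measuring the information in such a label goes back to Bridle et al. (1991).

Let $D(P\|P')=-2\log\int\sqrt{dP\,dP'}$ be the Rényi divergence of order $1/2$. The associated mutual information is $I_{1/2}(X;J)=\min_qD(P_{XJ}\|P_X\otimes q)$, and we write $q^*$ for the minimizing law. The following statement is an instance of the identity of Sibson (1969).

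**Proposition 1.** *For any data distribution and any weights for which $Z$ is defined,*

$$-2\log F=I_{1/2}(X;J)+D(q^*\,\|\,\mathrm{uniform}).$$

**Proof.** Let $z=EZ$ and $q_i^*=z_i^2/|z|_2^2$. For every $q$,

$$D(P_{XJ}\|P_X\otimes q)=-2\log\sum_iz_i\sqrt{q_i}=-\log|z|_2^2+D(q^*\|q).$$

So $q^*$ is the minimizer, and $I_{1/2}=-\log|z|_2^2$. Now take $q$ uniform. ∎

This is the decomposition proposed by Zennaro and Chen (2018, Equation 1), with $J$ in place of $Z$ and $q^*$ in place of the marginal. The difference between $J$ and $Z$ matters, and for our model we establish the following thesis:

> *Optimal sparse filters never mix sources, but they keep only the sources whose sparsity is nearly the best available.*

### 3.2 Dispersion of the Filters

**Theorem 1.** *There is an absolute constant $c>0$ such that, for log-concave sources and all $n$, $L$ and $W$,*

$$F(W)\ge\frac1{\sqrt2}+c\,\|S\|_F^2 .$$

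The constant $1/\sqrt2$ is sharp: take Laplace sources, $W=I$ and $n\to\infty$. In the terms of Proposition 1, the objective is always worth less than one bit on such data.

Each feature satisfies $E|y_i|\ge1/\sqrt2$ by (F1). The obstacle is that $|y_i|$ is positively correlated with the denominator $T$. We handle it by tilting the law of $s$. Let $M(t)=Ee^{-tT}$, and let $E_t$ denote expectation with weight $e^{-tT}/M(t)$.

We need one auxiliary lemma, which is proved in Appendix A.1. At $t=0$ it follows from the correlation inequality of Eskenazis et al. (2018).

**Lemma 1.** *For $t\ge0$, $r\in\{1,2\}$ and every $i$, $\operatorname{Cov}_t(|y_i|^r,T)\ge0$.*

**Proof of Theorem 1.** Define the following functions of $t$:

$$a_i=E_t|y_i|,\qquad v_i=E_ty_i^2,\qquad R^2=E_tT^2=\frac1L\sum_iv_i,\qquad \varsigma^2=\operatorname{Var}_tT .$$

Choose $\psi\in[0,\pi/2]$ such that $E_tT=R\cos\psi$ and $\varsigma=R\sin\psi$.

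**(Single features.)** The function $T$ is a seminorm of $s$, so the tilted law is even and log-concave. By (F1), $v_i\le2a_i^2$, that is, $\operatorname{Var}_t|y_i|\le a_i^2$. Since $\frac d{dt}E_tf=-\operatorname{Cov}_t(f,T)$, Lemma 1 and the Cauchy–Schwarz inequality give

$$v_i\le v_i(0)=1,\qquad 0\le-a_i'/a_i\le\varsigma .$$

Put $b_i=\min(1,\sqrt2\,a_i)$. This function is positive and locally Lipschitz. It satisfies $b_i(0)=1$, $b_i^2\ge v_i$, and $-b_i'/b_i\in[0,\varsigma]$ for almost every $t$.

**(Differences between features.)** Let $\phi(t)\in[0,\pi/2)$ be the angle between the vector $b(t)$ and $(1,\dots,1)$. Then $\phi(0)=0$.

The squared speed of the curve $b/|b|_2$ is the variance of the numbers $-b_i'/b_i$ under the weights $b_i^2/|b|_2^2$. These numbers lie in an interval of length $\varsigma$, so the variance is at most $\varsigma^2/4$. Hence, almost everywhere,

$$|\phi'|\le\varsigma/2 .\tag{2}$$

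Moreover, $\frac1L\sum_ib_i=L^{-1/2}|b|_2\cos\phi\ge R\cos\phi$. Writing $1/T=\int_0^\infty e^{-tT}dt$, we get

$$\sqrt2\,F=\int_0^\infty M\,\frac1L\sum_i\sqrt2\,a_i\,dt\ge\int_0^\infty MR\cos\phi\,dt .\tag{3}$$

**(Comparison with a derivative.)** By (2) and $M'=-M\,E_tT$,

$$-(M\cos^2\phi)'\le M\big(R\cos\psi\cos^2\phi+R\sin\psi\sin\phi\cos\phi\big)=MR\cos\phi\,\cos(\psi-\phi).$$

The left side integrates to 1, because $M(0)=1$ and $M(\infty)=0$. Subtracting from (3),

$$\sqrt2\,F-1\ge\int_0^\infty MR\cos\phi\,\big[1-\cos(\psi-\phi)\big]\,dt\ge0 .\tag{4}$$

**(The remainder.)** We keep only $t\in[0,1]$ in (4). Since $R\le1$, we have $\varsigma\le\min(1,\psi)$. So (2) gives $\phi\le1/2$ and $\phi\le\frac12\|\psi\|_{L^2[0,1]}$. Therefore

$$\|\psi-\phi\|_{L^2[0,1]}\ge\tfrac12\|\psi\|_{L^2[0,1]}\ge\tfrac12\min_{[0,1]}\varsigma .$$

Also $MR\ge E[Te^{-T}]\ge ET\,e^{-1/ET}\ge c$, by Jensen's inequality and $ET\ge EU\ge1/\sqrt2$. Thus the integral in (4) is at least $c\min_{[0,1]}\varsigma^2$.

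Finally, let $\mu=E_tT\le1$. For $t\le1$, the Cauchy–Schwarz inequality gives

$$\varsigma^2\ge E[(T-\mu)^2e^{-T}]\ge\frac{(E|Q-\mu^2|)^2}{E[(T+1)^2e^T]} .$$

By (1), $E|Q-\mu^2|\ge\frac12E|Q-1|\ge c\|S\|_F$. The denominator is bounded by an absolute constant, because $ET^r\le\frac1L\sum_iE|y_i|^r\le r!\,2^{-r/2}$ for $r\ge2$. ∎

### 3.3 Purity of Optimal Filters

The next two theorems do not require log-concavity.

**Theorem 2.** *For every $B$ there is $\epsilon_0>0$ with the following property. Let the sources be $B$-regular, and let at least $k$ of them satisfy $m_j\le m_G-1/B$. If*

$$\epsilon:=\|S\|+\frac1k+\frac1L\le\epsilon_0,$$

*then there is a pure $W^0$ such that*

$$F(W)\ge F(W^0)+\frac cL\|W-W^0\|_F^2 .$$

*In particular, such a $W$ can be a global minimizer only if it is pure.*

**Proof Sketch.** We round each filter to one source without overloading any source. This lowers $EU$ in proportion to the squared distance moved. The effect of the denominator is also quadratic in that distance, by the sign symmetry of the sources, and it carries an extra factor $\sqrt\epsilon$. The full proof is in Appendix A.3. ∎

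### 3.4 Allocation of Filters to Sources

**Theorem 3.** *Under the assumptions of Theorem 2, let $W$ be a global minimizer. Then there is a level $\tau$ such that, for every source $j$,*

$$|L_j-L_j^*|\le\frac12+\kappa L_j^*,\qquad L_j^*=L\,\frac{(\tau-m_j)_+}{\gamma_j},\tag{5}$$

*where $\kappa=C\sqrt\epsilon<1/2$. In particular, no source with $m_j\ge\tau$ receives a filter.*

**Proof Sketch.** For pure weights the loss behaves like $\sum_jm_j\lambda_j+\frac12\sum_j\gamma_j\lambda_j^2$. The rule expresses that no single filter gains by moving to another source. The full proof is in Appendix A.4. ∎

### 3.5 Global Minimizers on Log-Concave Sources

Theorem 1 allows us to remove the assumption on $\|S\|$.

**Theorem 4.** *There are absolute constants $k_0$ and $C$ with the following property. Let the sources be log-concave. Suppose that, for some $k$ with $k_0\le k\le L$, at least $k$ sources satisfy $m_j\le1/\sqrt2+k^{-1/2}$. Then every global minimizer is pure, has $\|S\|\le Ck^{-1/4}$, and satisfies (5) with $\kappa=Ck^{-1/8}$.*

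The remaining sources may be arbitrarily many, and they may be Gaussian. The width $L$ may be arbitrarily large.

**Proof.** Share the filters as evenly as possible among the $k$ given sources. This pure matrix has $\|S\|_F^2\le2/k$, so by (1) its loss is at most $1/\sqrt2+Ck^{-1/2}$. By Theorem 1, every global minimizer has $\|S\|\le\|S\|_F\le Ck^{-1/4}$. For large $k$ we also have $1/\sqrt2+k^{-1/2}\le m_G-1/24$. Theorems 2 and 3 then apply with $B=24$. ∎

## 4 Preservation and Loss of Sources

We now evaluate the rule (5) on generalized Gaussian sources. With $\alpha=1/p$, their sparsity index is

$$m(p)=\frac{\Gamma(2\alpha)}{\sqrt{\Gamma(\alpha)\Gamma(3\alpha)}} .$$

Let $h(x)=x\Gamma'(x)/\Gamma(x)$, which is strictly convex. Then

$$\alpha\,\frac{d\log m}{d\alpha}=h(2\alpha)-\tfrac12h(\alpha)-\tfrac12h(3\alpha)<0,$$

and the value at $\alpha=1$ is $-1/4$. So $m(p)$ is strictly increasing. Writing $\gamma(p)$ for the duplication cost, we have

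$$\frac{m'(1)}{\gamma(1)}=\frac17 .\tag{6}$$

### 4.1 Preservation of Equally Sparse Sources

**Theorem 5.**

*(i) For Laplace sources and all $n,L$ larger than an absolute constant, the global minimizers are exactly the pure matrices whose multiplicities $L_j$ differ by at most one. For $L=n$, these are the signed permutation matrices, so the optimal filters are the rows of $A^{-1}$ up to order and scale.*

*(ii) Fix $\theta>0$ and let $L=n$ be large. Take generalized Gaussian sources whose smallest exponent is $1$ and whose largest is $1+\theta/n$. If $\theta<7$, the global minimizers are exactly the signed permutation matrices. If $\theta>7$, every global minimizer omits a source.*

**Proof.** (i) Theorem 4 applies with $k=\min(n,L)$. So a minimizer is pure, and $\epsilon=\max_j\lambda_j$ is small.

Suppose that $L_j\ge L_l+2$. Regard the loss as a function of $\lambda$, and move in the direction $e_l-e_j$ until $\lambda_j$ and $\lambda_l$ are exchanged. Put $\dot U=|s_l|-|s_j|$ and $\dot Q=s_l^2-s_j^2$. By Lemma 2(ii) in Appendix A.2, the second derivative along this segment is

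$$E\big[-\dot U\dot Q\,Q^{-3/2}+\tfrac34U\dot Q^2Q^{-5/2}\big]=2\gamma(1)+O(\sqrt\epsilon)>0 .$$

The loss is equal at the two ends, so moving one filter lowers it strictly. This is a contradiction. Conversely, all balanced pure matrices have the same loss.

(ii) Theorem 4 applies with $k=n$, and $\kappa\to0$. Some source has $L_j\le1$ and some source has $L_j\ge1$. By (5), $z=n(\tau-m(1))/\gamma(1)$ is therefore bounded. By (5) and (6), uniformly in $j$,

$$\Big|L_j-\Big(z-\frac{n(p_j-1)}7\Big)_+\Big|\le\frac12+o(1).$$

If all $L_j=1$, comparing the two extreme exponents gives $\theta/7\le1+o(1)$. Otherwise one multiplicity is $0$ and another is at least $2$, which gives $\theta/7\ge1-o(1)$. ∎

### 4.2 Non-preservation of Unequally Sparse Sources

**Theorem 6.** *Fix $0<\Delta\le1$, and take generalized Gaussian sources with exponents $p_j=1+\Delta(j-1)/n$. Let $n\to\infty$ with $L/\sqrt n\to\infty$, and put*

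$$K=\sqrt{14\,n/\Delta}.$$

*Then every global minimizer is pure, has rank $(1+o(1))K$, and has $\|S\|=(2+o(1))/K$. Its representation $Z$ is independent of the whole family of sources with $j>(1+o(1))K$.*

**Proof.** The first $k=\lfloor\sqrt n\rfloor$ sources have $m_j-m(1)=O(n^{-1/2})$. So Theorem 4 applies, with $\kappa\to0$ and $\lambda_1\to0$. By (5), $\tau>m(1)$ and $\tau\to m(1)$.

Write $\tau=m(1+\Delta x/n)$, where $0<x=o(n)$. By (6), uniformly in $j$,

$$\frac{L_j^*}{L}=(1+o(1))\,\frac{\Delta}{7n}\,(x-j+1)_+ .$$

Only sources with $j<x+1$ receive filters. Summing (5) over them gives

$$1=(1+o(1))\frac{\Delta\,(x^2+O(x+1))}{14n}+O\Big(\frac{x+1}{L}\Big).$$

Since $L/\sqrt n\to\infty$, it follows that $x\sim K$.

By (5), every source with $L_j^*>1$ receives a filter. This includes all $j\le x-O(n/L)$, and $n/L=o(K)$, which gives the rank. Finally, $\|S\|=\max_j\lambda_j\sim\Delta K/(7n)=2/K$. ∎

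An upper bound of the same order holds without log-concavity, if the rank is replaced by the effective rank $\operatorname{tr}S/\|S\|=1/\|S\|$.

**Proposition 2.** *Let the sources be $B$-regular, with at least $3/\epsilon_0$ of them satisfying $m_j\le m_G-1/B$. Suppose that any two indices $m_j$ differ by at least $b/n$. Then, for every $L$, every global minimizer has $1/\|S\|\le C\sqrt{n/b}$.*

**Proof.** If $L<3/\epsilon_0$ or $\|S\|>\epsilon_0/3$, then $1/\|S\|\le3/\epsilon_0$ and we are done. Otherwise Theorem 3 applies. Each of the $r$ sources in use then has $0<\tau-m_j\le C\lambda_j$. Summing gives $b\,r(r-1)/(2n)\le C$, and $1/\|S\|\le r$. ∎

## 5 Discussion

Normalization alone does penalize duplicated features, and Theorem 5 shows that this can suffice for exact source separation. The penalty is weak, however. With $n$ sources in use, it offsets differences in sparsity only of order $1/n$. Additional filters do not help, since they become exact copies of existing ones.

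Theorem 6 shows that optimizing the objective can destroy information. For $L\ge2n-1$ and generic weights, the absolute values $|y_i|$ determine $s$ up to sign (Balan et al., 2006). A randomly initialized representation therefore determines the line through $X$, while the optimal one depends on a vanishing fraction of the sources. For example, the label $\mathbf 1\{|s_n|>|s_{n-1}|\}$ depends only on that line. It is a function of the untrained representation, and it is independent of the optimal one. A radial structure is thus not sufficient for sparse filtering to succeed.

The roundness of Lederer and Guadarrama (2015), computed for the standardized features $y$, is $1/(L\|S\|)$. In Theorem 6 its value at the optimum is asymptotic to $K/(2L)$, which tends to zero. This agrees qualitatively with their advice to stop early, although image patches need not follow our model.

The results have three limits.

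- They concern global minimizers. For Laplace sources, Lemmas 3 and 4 show that every pure matrix with small $\|S\|$ is a strict local minimizer, so gradient descent may stop elsewhere.
- We have not optimized $k_0$ or run simulations, so we make no claim about small dimensions beyond Theorem 1.
- Theorem 4 needs some sources to be nearly as sparse as the Laplace law. For general regular sources, Theorems 2 and 3 leave the alternative that $\|S\|$ stays bounded away from zero. We have not determined whether this occurs for other log-concave laws.

## 6 Concluding Remarks

We have determined what the sparse filtering objective selects on a standard source model. The objective is an information quantity for a cluster label. Its minimizers separate the sources exactly and distribute the filters by water-filling. They keep all of many Laplace sources, but only about $\sqrt n$ sources when the sparsity levels are evenly spread. A feature distribution learning algorithm that is meant to preserve its input therefore needs a stronger coupling between features than this one.

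Sampling noise also makes equal sources look unequally sparse. A natural next problem is to find the number of samples at which the recovery in Theorem 5 begins.

## Appendix A Proofs

### A.1 Lemma 1

By continuity we may take $t>0$. There is a probability measure $\nu_t$ on $(0,\infty)$, a one-sided stable law, such that

$$e^{-t\sqrt q}=\int e^{-\omega_0q/2}\,\nu_t(d\omega_0).$$

Put $\omega_j=\sigma_j^{-2}$ for $1\le j\le n$, and let

$$H(\omega)=\sum_{a=0}^n\omega_aA_a,\qquad A_0=S,\quad A_j=e_je_j^T .$$

The tilted law of $s$ is a mixture of the Gaussian laws $N(0,H(\omega)^{-1})$. The mixing law has density proportional to $(\det H)^{-1/2}\prod_{j\ge1}\omega_j^{1/2}$ with respect to a product measure. For $a\ne b$, the mixed derivative of the logarithm of this density is

$$\tfrac12\operatorname{tr}(H^{-1}A_aH^{-1}A_b)\ge0 .$$

So (F2) applies.

Increasing a coordinate of $\omega$ decreases the covariance $H^{-1}$, and hence decreases the conditional expectation of any convex function of $s$. Both $|y_i|^r$ and $T$ are convex. By (F2), their conditional expectations have nonnegative covariance.

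It remains to treat the covariance given $\omega$. Write $s=y_iu+s'$, where $u$ is deterministic and $s'$ is a centered Gaussian vector independent of $y_i$. The function $x\mapsto E\,T(xu+s')$ is even and convex, so it is nondecreasing in $|x|$. Two nondecreasing functions of $|y_i|$ have nonnegative covariance. The law of total covariance completes the proof. ∎

### A.2 Moment Estimates

**Lemma 2.** *Let the sources be $B$-regular.*

*(i) If $S\succeq0$, $\operatorname{tr}S=1$ and $\|S\|\le1/100$, then $E(s^TSs)^{-16}\le C$.*

*(ii) Let $\lambda$ be a probability vector with $\max_j\lambda_j\le\epsilon\le1/200$. Put $U=\sum\lambda_j|s_j|$, $Q=\sum\lambda_js_j^2$ and $\bar m=EU$. For $0\le b\le5/2$,*

$$\|Q^{-b}-1\|_2+\|UQ^{-b}-\bar m\|_2\le C\sqrt\epsilon .$$

*The same holds if, for one index $j$, the pair $(|s_j|,s_j^2)$ is replaced by a convex combination of itself and $(m_j,1)$.*

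**Proof.** (i) Let $P=100S$, so that $0\preceq P\preceq I$ and $\operatorname{tr}P=100$. Let $\Sigma=\operatorname{diag}(\sigma_j^2)$, and let $(u_r)$ be an orthonormal eigenbasis of $P^{1/2}\Sigma P^{1/2}$.

The eigenvalues are $\sum_jp_{rj}\sigma_j^2$, where $p_{rj}=(P^{1/2}u_r)_j^2$. These weights satisfy $\sum_jp_{rj}\le1$ and $\sum_rp_{rj}=P_{jj}$. By concavity,

$$\log\det(I+tP^{1/2}\Sigma P^{1/2})\ge\sum_jP_{jj}\log(1+t\sigma_j^2).$$

Gaussian integration, independence and Jensen's inequality now give

$$Ee^{-t\,s^TPs/2}\le\prod_jE(1+t\sigma_j^2)^{-P_{jj}/2}\le(B/\sqrt t)^{100}.$$

The left side is also at most 1. Integrating against $t^{15}dt$ proves (i).

(ii) By (F3), $\|U-\bar m\|_4+\|Q-1\|_4\le C|\lambda|_2\le C\sqrt\epsilon$. Also $Q\ge\sum_{l\ne j}\lambda_ls_l^2$, so (i), applied to the renormalized weights, gives $EQ^{-16}\le C$. Both facts survive the replacement. Now apply Hölder's inequality to

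$$|Q^{-b}-1|\le C|Q-1|(1+Q^{-4}),\qquad UQ^{-b}-\bar m=(U-\bar m)Q^{-b}+\bar m(Q^{-b}-1).\qquad∎$$

### A.3 Theorem 2

Let $G=\{j:m_j\le m_G-1/(2B)\}$.

**Lemma 3.** *For every unit vector $w$,*

$$E|w\cdot s|\ge\sum_jw_j^2m_j+c\sum_{j\in G}w_j^2(1-w_j^2).$$

**Proof.** Put $V=\sum w_j^2\sigma_j^2$ and $h=\sum w_j^2\sigma_j\le\sqrt V$. Then $E|w\cdot s|=m_GE\sqrt V$ and $\sum w_j^2m_j=m_GEh$. We have

$$\sqrt V-h\ge\frac{V-h^2}{2\sqrt V}=\frac14\sum_{j\ne l}w_j^2w_l^2\,\frac{(\sigma_j-\sigma_l)^2}{\sqrt V}.$$

Since $E\sqrt V\le1$, the Cauchy–Schwarz inequality shows that the last fraction has mean at least $\|\sigma_j-\sigma_l\|_1^2$.

For $j\in G$ and $l\ne j$, we have $\|\sigma_j-\sigma_l\|_2^2\ge1-(m_j/m_G)^2\ge c$ and $\|\sigma_j-\sigma_l\|_4\le C$. Hölder's inequality gives $\|\sigma_j-\sigma_l\|_1\ge c$. ∎

Put $g(q)=q^{-1/2}-1$, so that $F=EU+E[Ug(Q)]$. A superscript $0$ marks quantities belonging to $W^0$.

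**Lemma 4.** *Let $W^0$ be pure, with $w_i\cdot w_i^0\ge0$ for all $i$, and put $\delta^2=\|W-W^0\|_F^2/L$. If $\|S\|,\|S^0\|\le\epsilon\le1/200$, then*

$$E[Ug(Q)]-E[U^0g(Q^0)]\ge-C\sqrt\epsilon\,\delta^2 .$$

**Proof.** Since $g$ is convex, the difference is at least

$$E[(U-U^0)(g(Q)-g(Q^0))]+E[U^0g'(Q^0)(Q-Q^0)]+E[(U-U^0)g(Q^0)].$$

**(First term.)** We have $\|U-U^0\|_2\le\delta$ and

$$\|S-S^0\|_F\le L^{-1}(\|W\|+\|W^0\|)\,\|W-W^0\|_F\le2\sqrt\epsilon\,\delta .$$

As $S-S^0$ has trace zero, (F3) gives $\|Q-Q^0\|_4\le C\sqrt\epsilon\,\delta$. Moreover,

$$|g(Q)-g(Q^0)|\le|Q-Q^0|\,\big(Q^{-3/2}+(Q^0)^{-3/2}\big).$$

By Hölder's inequality and Lemma 2(i), the first term is $O(\sqrt\epsilon\,\delta^2)$.

**(Second term.)** The variable $Y=U^0g'(Q^0)$ is even in each source, so only the diagonal of $S-S^0$ contributes. That diagonal sums to zero. The term therefore equals

$$\sum_j(S_{jj}-S^0_{jj})\,E\big[(Y+\tfrac12EU^0)\,s_j^2\big].$$

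Each expectation is $O(\sqrt\epsilon)$ by Lemma 2(ii). If $w_i^0=\pm e_{j(i)}$, then

$$\sum_j|S_{jj}-S^0_{jj}|\le\frac2L\sum_i\big(1-w_{i,j(i)}^2\big)\le2\delta^2 .$$

So the second term is also $O(\sqrt\epsilon\,\delta^2)$.

**(Third term.)** Fix a row $w$ whose counterpart in $W^0$ is $\pm e_j$. Their squared distance is $d=2-2|w_j|$. It suffices to prove that

$$E[(|w\cdot s|-|s_j|)\,g(Q^0)]\ge-C\sqrt\epsilon\,d .\tag{7}$$

If $|w_j|<1/2$, then $d>1$, and (7) follows from $\|g(Q^0)\|_2\le C\sqrt\epsilon$.

Otherwise, put $\zeta=\sum_{l\ne j}w_ls_l$ and $\chi=(|\zeta|-|w_js_j|)_+$. Averaging over the sign of $s_j$ replaces $|w\cdot s|$ by $|w_js_j|+\chi$. So the left side of (7) equals

$$-\tfrac d2\,E[|s_j|g(Q^0)]+E[\chi g(Q^0)].$$

The first part is $O(\sqrt\epsilon\,d)$. For the second, use $g(q)\ge-(q-1)/2$, and write $Q^0-1=S^0_{jj}(s_j^2-1)+\xi$. Here $\xi$ depends only on the other sources, and $\|\xi\|_2\le C\sqrt\epsilon$.

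Given the other sources, $\chi$ is nonincreasing in $|s_j|$, so $E[\chi(s_j^2-1)]\le0$. The density of $s_j$ is at most $B$, so the conditional mean of $\chi$ is at most $B\zeta^2/|w_j|\le2B\zeta^2$. Hence

$$E[\chi g(Q^0)]\ge-B\|\zeta\|_4^2\|\xi\|_2\ge-C(1-w_j^2)\sqrt\epsilon\ge-C\sqrt\epsilon\,d .\qquad∎$$

**Proof of Theorem 2.** Let $G_0\subseteq G$ consist of $k$ sources with $m_j\le m_G-1/B$. Define a fractional assignment of filters to sources by

$$x_{ij}=w_{ij}^2\,\mathbf 1_{j\in G}+\frac{\mathbf 1_{j\in G_0}}{k}\sum_{l\notin G}w_{il}^2 .$$

Its row sums are 1, and its column sums are at most $L\|S\|+L/k$.

Let $d_{ij}=2-2|w_{ij}|\le2(1-w_{ij}^2)$. Each source in $G_0$ has an index smaller by at least $1/(2B)$ than each source outside $G$. With Lemma 3, this gives a constant $c_1>0$ such that, for every $i$,

$$\sum_jx_{ij}(m_j+c_1d_{ij})\le E|w_i\cdot s| .$$

By (F4), there is an integral assignment whose total cost is no larger and whose column sums are at most $\lceil L\|S\|+L/k\rceil$. Choosing signs so that $w_i\cdot w_i^0\ge0$, we obtain a pure $W^0$ with $\|S^0\|\le\epsilon$ and $EU\ge EU^0+c_1\delta^2$. By Lemma 4,

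$$F(W)-F(W^0)\ge(c_1-C\sqrt\epsilon)\,\delta^2 .$$

It remains to take $\epsilon_0$ small enough. ∎

### A.4 Theorem 3

We decrease $\epsilon_0$ where needed. By Theorem 2, $W$ is pure. The loss of a pure matrix is $\Phi(\lambda)=E[UQ^{-1/2}]$, with $U$ and $Q$ as in Lemma 2(ii). On probability vectors with $\max_j\lambda_j\le\epsilon$, Lemma 2(i) justifies differentiation under the expectation:

$$\partial_j\Phi=E[|s_j|Q^{-1/2}]-\tfrac12E[s_j^2UQ^{-3/2}].$$

**(The derivative.)** Let $\eta_j=(|s_j|-m_j,\ s_j^2-1)$. The pair $(U,Q)-\lambda_j\eta_j$ is independent of $s_j$. Let $h$ be $|s_j|$ or $s_j^2$, and let $\Psi(u,q)$ be $q^{-1/2}$ or $uq^{-3/2}$. Then

$$\operatorname{Cov}(h,\Psi(U,Q))=\lambda_j\int_0^1E\Big[(h-Eh)\;\eta_j\cdot\nabla\Psi\big((U,Q)-\theta\lambda_j\eta_j\big)\Big]d\theta .$$

By Lemma 2(ii) and the bound on eighth moments, replacing the gradient by $\nabla\Psi(\bar m,1)$ changes the integral by $O(\sqrt\epsilon)$. Therefore

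$$\partial_j\Phi=m_j\,EQ^{-1/2}-\tfrac12E[UQ^{-3/2}]+\lambda_j\big(\tilde\gamma_j+O(\sqrt\epsilon)\big),\tag{8}$$

where $\tilde\gamma_j=\frac34\bar m(Es_j^4-1)-(E|s_j|^3-m_j)$. The middle term does not depend on $j$, and $EQ^{-1/2}=1+O(\sqrt\epsilon)$.

**(Moving one filter.)** Suppose that $L_j\ge1$, and move one filter from $j$ to $l\ne j$. Along the segment, the largest weight is at most $\epsilon$, and $\bar m$ changes by at most $1/L$.

Integrate $\partial_l\Phi-\partial_j\Phi$ along the segment using (8), and divide by the average of $EQ^{-1/2}$. Since the loss cannot decrease,

$$m_j+\big(\tilde\gamma_j-C\sqrt\epsilon\big)\frac{L_j-\frac12}{L}\le m_l+\big(\tilde\gamma_l+C\sqrt\epsilon\big)\frac{L_l+\frac12}{L}.\tag{9}$$

In particular, every source in use has $m_j\le\min_lm_l+C\epsilon$. The same bound then holds for $\bar m$. Thus $\tilde\gamma_l=\gamma_l+O(\sqrt\epsilon)$ whenever $m_l\le\min_rm_r+\sqrt\epsilon$, and this includes all sources in use. For such $l$, (9) gives, with $\kappa'=C\sqrt\epsilon$,

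$$m_j+(1-\kappa')\,\gamma_j\frac{L_j-\frac12}{L}\le m_l+(1+\kappa')\,\gamma_l\frac{L_l+\frac12}{L}.\tag{10}$$

Inequality (10) also holds for the other indices $l$, because its left side is at most $\min_rm_r+C\epsilon$. It is trivial for $l=j$.

**(The level.)** Let $\tau$ be the largest value of the left side of (10) over the sources in use. Then, for every source $j$,

$$\frac{L_j^*}{1+\kappa'}-\frac12\le L_j\le\frac{L_j^*}{1-\kappa'}+\frac12 .$$

This gives (5) with $\kappa=2\kappa'$. ∎
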